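# THE PROXIMAL POINT ALGORITHM CAN DIVERGE IN COMPACT TWO-DIMENSIONAL UNIFORMLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\ge2$ and $0<C\le 2^{2-p}$, with $(p,C)\ne(2,1)$. We construct a compact two-dimensional $p$-uniformly convex metric space with parameter $C$ in which, for any step sizes with $\sum\lambda_n^{1/(p-1)}=\infty$, the proximal point algorithm fails to converge for some Lipschitz convex function. Both the dimension and the range of parameters are optimal. If the dimension is not restricted, every metric continuum occurs, up to homeomorphism, as the set of cluster points. For the same parameters and constant step sizes, the growth condition $f-\min f\ge\exp(-B\,d(\cdot,\operatorname{argmin}f)^{-\alpha})$ guarantees convergence in all compact spaces exactly when $\alpha<1$.

*Key words and phrases.* $p$-uniformly convex metric space, $p$-resolvent map, proximal point algorithm, Finsler metric.

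## 1. Introduction

Let $f$ be a convex lower semicontinuous function on a Hilbert space, and let $z$ be a minimizer of $f$. The resolvent of $f$ satisfies
$$d(J^f_\lambda(x),z)\le d(x,z). \tag{1.1}$$
Hence a sequence of iterated resolvents which clusters at a minimizer converges to it. The inequality (1.1) persists in Hadamard spaces, where it underlies the convergence theorem of Bačák [2].

In a $p$-uniformly convex metric space $M$ with parameter $C$, Choi and Ji [7] studied the *$p$-resolvent map* and the *proximal point algorithm*
$$J^f_\lambda(x)=\operatorname*{argmin}_{w\in M}\Big\{f(w)+\frac1{2\lambda}d(w,x)^p\Big\},\qquad x_n=J^f_{\lambda_n}(x_{n-1}). \tag{1.2}$$
Assuming that $M$ is bounded and $n/\sum_{i\le n}\lambda_i\to0$, they obtained convergence of the values $f(x_n)$ for convex $f$ with a minimizer, and convergence of the points $x_n$ for *uniformly* convex $f$.

Other convergence results require more of the space or of the function. Upper curvature bounds are used in [9, 16]. Lauster and Luke [14, Theorem 21] recover (1.1) when orthogonality is symmetric, a property studied by Kell [12]. Luke, Pinta and Yan [15] treat descent methods under a Polyak–Łojasiewicz inequality. On the negative side, Güler's example [10] in Hilbert space depends on a lack of compactness. The finite-dimensional examples of Bolte and Pauwels [4] and of Richtárik and Qian [17] concern other algorithms.

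Our purpose is to determine how far the uniform convexity of $f$ in [7, Theorem 3.6] can be relaxed when $M$ is compact. We consider step sizes such that
$$T_n:=\sum_{i=1}^n\lambda_i^{1/(p-1)}\longrightarrow\infty, \tag{1.3}$$
which include those of [7]. The possible parameters are $0<C\le2^{2-p}$, and $(p,C)=(2,1)$ is the Hadamard case. For every other pair $(p,C)$ we prove the following.

1. The algorithm converges in every compact space of dimension at most one. In a compact space of dimension two, it can cluster at every point of a segment.
2. Up to homeomorphism, the sets of cluster points which occur in compact spaces are exactly the metric continua.
3. If $T_{n+1}/T_n$ is bounded, then the condition
$$f(x)-\min f\ge\exp\big(-B\,d(x,\operatorname{argmin}f)^{-\alpha}\big)\quad\text{for some }B>0\text{ and all }x\notin\operatorname{argmin}f, \tag{1.4}$$
where $\alpha>0$, forces convergence in all compact spaces if and only if $\alpha<1$. The counterexample for $\alpha=1$ is two-dimensional.

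The spaces are obtained by gluing small hyperbolic half-discs into a ramp which winds around the set of minimizers. Each half-disc carries a Finsler perturbation, supported in a small disc, which changes orthogonality but does not change any distance between points outside that disc. The first property drives the iterates along the ramp. The second lets uniform convexity survive infinitely many gluings.

That Finsler metrics are not determined by boundary distances is well known; see [1, 8], and [6] for related flexibility results. We produce such metrics by the standard device of composing a Hamiltonian with a homogeneous symplectic map. Prescribing nested convex sets first and fitting a convex function to them afterwards is the strategy of [4]. The positive statements above are elementary, and the case $\alpha<1$ is a metric version of an integral growth condition of Bolte, Daniilidis, Ley and Mazet [3].

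In Section 2, we reduce the construction to $p=2$. In Section 3, we study one half-disc, and in Section 4, we glue the half-discs. In Section 5, we prove the convergence and divergence theorems.

## 2. $p$-uniformly convex metric spaces

Let $p\ge2$. A complete geodesic space $(M,d)$ is *$p$-uniformly convex with parameter* $C>0$ if
$$d(z,\gamma(t))^p\le(1-t)d(z,x)^p+t\,d(z,y)^p-Ct(1-t)d(x,y)^p \tag{2.1}$$
for every $z\in M$, every geodesic $\gamma:[0,1]\to M$ from $x$ to $y$, and every $t\in[0,1]$. Geodesics in such a space are unique. If $M$ has more than one point, the choice $t=1/2$, $z=\gamma(1/2)$ shows that $C\le2^{2-p}$ (see [13]). The map $J^f_\lambda$ is well defined for convex lower semicontinuous $f\not\equiv\infty$ [7, Theorem 3.2]. Dimension means covering dimension, and a *continuum* is a nonempty compact connected metric space.

We use the following facts from [5, I.5.24, II.1.4, II.2.4, II.2.5, II.11.1]. In a Hadamard space, local geodesics are geodesics, the distance to a closed convex set is convex, and the projection onto such a set is nonexpansive. If two compact geodesic spaces are glued along isometric segments, the result is geodesic and contains both isometrically. It is Hadamard if both are (Reshetnyak's theorem).

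A *lower barrier* for a function $g$ at $t_0$ is a $C^2$ function $b$ with $b\le g$ near $t_0$ and $b(t_0)=g(t_0)$. If a continuous $g$ has a lower barrier with $b''(t_0)\ge2C$ at every interior point $t_0$ of an interval, then $g(t)-Ct^2$ is convex.

**Lemma 2.1.** *Suppose that any two points of a complete metric space $M$ are joined by some geodesic which satisfies (2.1), with $p=2$, for all $z$ and $t$. Then every geodesic $\gamma$ from $x$ to $y$ satisfies*
$$C\,d(z,\gamma(t))^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2. \tag{2.2}$$
*In particular, geodesics are unique and $M$ is $2$-uniformly convex with parameter $C$.*

*Proof.* Put $\phi(w)=(1-t)d(w,x)^2+t\,d(w,y)^2$. Then
$$\phi(w)\ge t(1-t)\big(d(w,x)+d(w,y)\big)^2\ge t(1-t)d(x,y)^2=\phi(\gamma(t)).$$
Applying (2.1) along the given geodesic from $\gamma(t)$ to $z$, we obtain
$$\phi(\gamma(t))\le(1-s)\phi(\gamma(t))+s\phi(z)-Cs(1-s)d(z,\gamma(t))^2.$$
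Letting $s\downarrow0$ gives (2.2). Its right side vanishes if $z$ is the point with parameter $t$ on any geodesic from $x$ to $y$, which proves uniqueness. □

**Proposition 2.2.** *For each $p>2$ there is $C_p<1$ such that every $2$-uniformly convex space with parameter $C\in[C_p,1]$ is $p$-uniformly convex with parameter $2^{2-p}$.*

*Proof.* Normalize $d(x,y)=1$. Let $0<t<1$, $\tau=t(1-t)$ and $\delta=d(z,\gamma(t))$. Choose $\zeta\in\mathbb C$ with $|\zeta|=d(z,x)$ and $|\zeta-1|=d(z,y)$, and put $\bar\delta=|\zeta-t|$. By (2.1) and (2.2),
$$\delta^2\le\bar\delta^2+(1-C)\tau,\qquad C\delta^2\le\bar\delta^2. \tag{2.3}$$
We must show that
$$\frac{\delta^p}{\tau}\le\Psi-2^{2-p},\qquad\text{where }\Psi=\frac{|\zeta|^p}{t}+\frac{|\zeta-1|^p}{1-t}. \tag{2.4}$$

Write $\zeta=(1+a+ib)/2$ and $t=(1+\sigma)/2$. Up to terms of higher order,
$$2^{p-2}\Psi=1+\tfrac{p(p-1)}2a^2-pa\sigma+\sigma^2+\tfrac p2b^2 .$$
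This quadratic form is positive definite because $p>2$. Hence $\Psi-2^{2-p}\ge c\bar\delta^2$ near $(\zeta,t)=(\frac12,\frac12)$, for some $c>0$. By the second inequality in (2.3), there is a neighborhood $U$ of this point on which (2.4) holds for all $C\ge1/2$.

Next, let $k_t$ be the triangular probability density on $[0,1]$ with peak at $t$. Then
$$\Theta(\zeta,t):=\Psi-\frac{\bar\delta^p}{\tau}=\frac12\int_0^1k_t(s)\,\partial_s^2|\zeta-s|^p\,ds,$$
and the integral is continuous on $\mathbb C\times[0,1]$. We claim that $\Theta>2^{2-p}=\Theta(\frac12,\frac12)$ at all other points.

Let $\zeta$ be real. The superlevel sets of $k_t$ are intervals whose lengths do not depend on $t$. The integral of $|\zeta-s|^{p-2}$ over an interval of given length is least exactly when the interval is centered at $\zeta$. This proves the claim for real $\zeta$. For nonreal $\zeta$, the number $|\zeta-s|^p$ is the average of $|\operatorname{Re}\zeta-\operatorname{Im}\zeta\tan\varphi-s|^p$ over $|\varphi|<\pi/2$, with weight proportional to $\cos^p\varphi$. So the claim follows by averaging.

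Since $\partial_s^2|\zeta-s|^p\ge p|\zeta-s|^{p-2}$, compactness now gives $c'>0$ such that
$$\Theta\ge2^{2-p}+c'(1+|\zeta|)^{p-2}\quad\text{outside }U.$$
On the other hand, (2.3) and $\delta\le1+|\zeta|$ give
$$(\delta^p-\bar\delta^p)/\tau\le\tfrac p2(1-C)(1+|\zeta|)^{p-2}.$$
Thus (2.4) also holds outside $U$ when $\frac p2(1-C)\le c'$. □

## 3. A Finsler half-disc

Let $(\mathbb H,d_0)$ be the hyperbolic plane, with polar coordinates $(r,\theta)$ about a point $O$. Fix $R\ge10$ and put
$$P=\{r\le2R,\ 0\le\theta\le\pi\},\qquad S(\varphi)=\{r\le 2R,\ 0\le\theta\le\varphi\}\quad(0<\varphi<\pi).$$
The *base* of $P$ is its straight side. We parametrize it by arc length as $\beta(t)$, $|t|\le2R$, with $\beta(0)=O$ and $t>0$ on the ray $\theta=0$. Let $D$ be the open unit disc centered at $(R,\pi/2)$. Its distance to $\partial P$ is $R-1$.

Choose $\chi\in C_c^\infty(D)$ with
$$\int_0^\pi\chi_r(R,\theta)\,d\theta>0. \tag{3.1}$$
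Choose a smooth even function $\psi$ which equals $1$ near $0$ and vanishes near $\pm1$. On nonzero covectors $\xi=\xi_r\,dr+\xi_\theta\,d\theta$ define
$$G(x,\xi)=\chi(x)\,\xi_\theta\,\psi(\xi_r/|\xi|).$$
Let $\Phi_\epsilon$ be the Hamiltonian flow of $G$. Since $G$ is odd and homogeneous of degree one in $\xi$, the flow commutes with multiplication by nonzero scalars. It is the identity over $\mathbb H\setminus D$ and near the covectors $\pm dr$.

For small $\epsilon$, the function $H_\epsilon(x,\xi)=|\Phi_\epsilon(x,\xi)|$ is therefore the dual norm of a smooth, complete, reversible Finsler metric, which depends smoothly on $\epsilon$ and is hyperbolic outside $D$. We denote its distance by $d_\epsilon$. The unit speed solutions of its geodesic equation are called *$\epsilon$-geodesics*. Hyperbolic lines through $O$ are $\epsilon$-geodesics, with the same parametrization.

The symplectic map $\Phi_\epsilon$ conjugates the flow of $H_\epsilon$ to that of $H_0$. Hence every $\epsilon$-geodesic $\gamma$ has a *shadow*, namely a unit speed hyperbolic geodesic $\bar\gamma$ such that
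$$\gamma(t)=\bar\gamma(t)\quad\text{whenever one of these two points lies outside }D. \tag{3.2}$$

For a cooriented hyperbolic line $\ell$ meeting $P$, let $s_\ell$ be the signed $d_\epsilon$-distance to $\ell$. An $\epsilon$-geodesic is *normal* to $\ell$ if its covector annihilates the tangent of $\ell$. Parametrize $\ell$ from its point nearest to $O$. For $\epsilon=0$, the normal exponential map of $\ell$ is a diffeomorphism $\mathbb R^2\to\mathbb H$. The lines form a compact family, so for small $\epsilon$ all these maps are embeddings of $[-20R,20R]^2$.

Every shortest path to $\ell$ from a point of $\{r\le3R\}$ is normal to $\ell$ and has its parameters in this square. Consequently $s_\ell$ is smooth on $\{r\le3R\}$, jointly with $\epsilon$ and $\ell$, and
$$s_\ell(\gamma(t))=t \tag{3.3}$$
for every $\epsilon$-geodesic $\gamma:[0,l]\to P$, $l\le4R$, which leaves $\ell$ in the positive normal direction.

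In the following lemmas, $\epsilon>0$ is sufficiently small in terms of $R$, $\chi$ and $\psi$.

**Lemma 3.1.**

(i) *Every $\epsilon$-geodesic with endpoints in $P$ lies in $P$ and is a shortest path.*

(ii) *The metrics $d_\epsilon$ and $d_0$ agree on $P\setminus D$, and $\overline D$ has $d_\epsilon$-diameter at most $2$.*

(iii) *For $z\in P$ and every $\epsilon$-geodesic $\gamma$ in $P$, the function $d_\epsilon(z,\gamma(t))^2-(1-1/R)t^2$ is convex.*

*Proof.* If $\gamma$ has its endpoints in $P$, so does its shadow. Hence $\gamma$ has length at most $4R$, and it lies in $P$ by (3.2). It is normal to some line through its initial point, so it is shortest by (3.3). This proves (i). Passing to shadows gives (ii).

For (iii), the case $z\in\gamma$ follows from (i). It remains to show that for $x\ne z$ the function $d_\epsilon(z,\cdot)^2$ is smooth on $P$ near $x$, with second derivative at least $2-2/R$ along $\epsilon$-geodesics through $x$.

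Suppose that this fails for some $\epsilon_i\to0$ and $z_i\ne x_i$. We may assume that $\rho_i=d_0(z_i,x_i)$ tends to some $\rho\ge0$. Dilate both the metric and the hyperbolic normal coordinates at $z_i$ by $1/\rho_i$. The second derivative in question is unchanged. The dilated metrics converge smoothly, on compact sets of nonzero vectors, to the Riemannian metric of curvature $-\rho^2$. Their exponential maps at the origin therefore converge smoothly on annuli. By (i), the distance functions converge in $C^2$ near $x_i$. In the limit the second derivative is at least $2$, which is a contradiction. □

**Lemma 3.2.** *Let $\ell$ meet $P$, and let $s=s_\ell\circ\gamma$, where $\gamma$ is an $\epsilon$-geodesic in $P$.*

(i) *Where $s\ge1$, we have $s''\ge\frac12(1-s'^2)$.*

(ii) *If $O\in\ell$, then $(s^+)^2$ is convex.*

*Proof.* Regard $s$, $s'=Xs$ and $s''=X^2s$ as functions on the unit tangent bundle over $\{r<3R\}$, where $X$ generates the geodesic flow. We identify these bundles for different $\epsilon$ by radial projection.

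We have $|s'|\le1$, with equality exactly on the two surfaces formed by the vectors $\pm\nabla s_\ell$. These extrema are nondegenerate along the fibers. The two surfaces are invariant under the flow, and $d(s')=0$ on them. Hence $s''=0$ and $d(s'')=\mathcal L_X\,d(s')=0$ on them. By Taylor's formula,
$$Q=\frac{s''}{1-s'^2}$$
extends to a smooth function of the unit vector, $\ell$ and $\epsilon$. For $\epsilon=0$ we have $Q=\tanh s$. Thus $Q-\tanh s=O(\epsilon)$ in $C^1$ over $P$, uniformly in $\ell$. Since $\tanh1>1/2$, this gives (i).

If $O\in\ell$, then $\ell$ is an $\epsilon$-geodesic. So $Q-\tanh s$ vanishes on the set $\{s=s'=0\}$ of its unit tangent vectors. The differentials of $s$ and $s'$ are independent there, and hence
$$|Q-\tanh s|\le A\epsilon(|s|+|s'|)$$
over $P$, with $A$ independent of $\epsilon$ and $\ell$. For $0<s\le2R$ we have $s\tanh s\ge s^2/(8R^2)$, and therefore
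$$s'^2+ss''\ge\tfrac12s'^2+\frac{s^2}{8R^2}-A\epsilon\,s(s+|s'|)\ge0$$
for small $\epsilon$. This proves (ii). □

**Lemma 3.3.** *For $0<\varphi<\pi$, the function $d_\epsilon(\cdot,S(\varphi))^2$ is convex on $(P,d_\epsilon)$. Moreover, $d_\epsilon(\cdot,S(\varphi))=d_0(\cdot,S(\varphi))$ on a neighborhood of the base in $P$.*

*Proof.* Write $S=S(\varphi)$. We show that $d_\epsilon(\cdot,S)=\sup s_\ell^+$ on $P$, where $\ell$ runs over the lines through $O$ with $s_\ell\le0$ on $S$. Convexity then follows from Lemma 3.2(ii).

The inequality $\ge$ is clear. Let $w\in S$ be nearest to $x\in P\setminus S$. By Lemma 3.1(i), the point $w$ lies on the radius $\theta=\varphi$. It is not the outer end of this radius, since a chord from that end makes an acute angle with the radius. If $w\ne O$, the shortest path is normal to the line $\ell$ containing the radius. If $w=O$, the path makes an angle at least $\pi/2$ with every direction of $S$, and we take for $\ell$ the line perpendicular to the path at $O$. In both cases $s_\ell\le0$ on $S$, and $s_\ell(x)=d_\epsilon(x,S)$ by (3.3).

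If $x$ is on the base and $o$ is the center of $D$, then $\cosh d_0(x,o)=\cosh R\cosh r(x)$. It follows that $d_0(x,D)>d_0(x,O)$ on the base, and hence near it. For such $x$, Lemma 3.1(ii) shows that the nearest points of $S$ lie outside $D$ for both metrics, and that the two distances agree. □

The next lemma says that moving toward smaller and smaller sectors can increase the distance to their common vertex.

**Lemma 3.4.** *There is $\kappa\in(0,1)$, depending on $\epsilon$, such that the following holds for all large integers $m$. Put $h=\pi/m$ and $\theta_j=\pi-jh$. There are points $w_j\in P\setminus\{O\}$ on the rays $\theta=\theta_j$, $0\le j\le m-2$, such that*
$$w_0=\beta(-R),\qquad r(w_{m-2})\ge R+2\kappa,$$
*and, for $j\ge1$, the point $w_j$ lies on a $d_\epsilon$-shortest path from $w_{j-1}$ to $S(\theta_{j+1})$.*

*Proof.* Near the covector $d\theta$ we have $G=\chi\xi_\theta$. Hamilton's equations give there
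$$\tfrac12H_\epsilon^2=\tfrac12\Big(\xi_r^2+\frac{\xi_\theta^2}{\sinh^2r}\Big)-\epsilon\Big(\chi_r\xi_r\xi_\theta+\frac{\chi_\theta\xi_\theta^2}{\sinh^2r}\Big)+O(\epsilon^2).$$
So the $\epsilon$-geodesic normal to the ray through $(r,\theta)$ has, at that point, the slope
$$\frac{dr}{d\theta}=v_\epsilon(r,\theta):=\frac{\partial H_\epsilon/\partial\xi_r}{\partial H_\epsilon/\partial\xi_\theta}\bigg|_{\xi=d\theta}=-\epsilon\chi_r\sinh^2r+O(\epsilon^2).$$
The solution of this differential equation with $r(\pi)=R$ stays in $(R-1,R+1)$, and
$$r(0)=R+\epsilon\sinh^2R\int_0^\pi\chi_r(R,\theta)\,d\theta+O(\epsilon^2).$$
By (3.1), we may write $r(0)=R+3\kappa$ with $0<\kappa<1$.

Define $w_j$ as a point where a shortest path from $w_{j-1}$ to $S(\theta_{j+1})$ crosses the ray $\theta=\theta_j$. As long as $|r(w_{j-1})-R|\le1$, this path has length $O(h)$ and ends normally to a ray. Its slope is therefore $v_\epsilon(w_{j-1})+O(h)$ throughout, so
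$$r(w_j)=r(w_{j-1})-h\,v_\epsilon(w_{j-1})+O(h^2).$$
The convergence of Euler's method gives $r(w_{m-2})\to R+3\kappa$ as $m\to\infty$. □

We now fix $\epsilon$ and $\kappa$. We then fix $m>4$ so large that, in addition, $w_{m-2}\notin D$ and
$$\cosh R\,\sin2h\le\tfrac12,\qquad\frac{d}{dt}d_0(w_{m-2},\beta(t))\le-\tfrac12\quad(0\le t\le R+\kappa). \tag{3.4}$$
This is possible because $w_{m-2}\to\beta(R+3\kappa)$.

## 4. Gluing of half-discs

Let $K$ be a compact Hadamard space, and let $\{z_k\}_{k\ge1}$ be a sequence in $K$ with
$$l_k:=d(z_k,z_{k+1})\le\kappa/k. \tag{4.1}$$
Let $P_k$ be a copy of $P$ with all distances divided by $k$. We write $D_k$, $S_k(\varphi)$ and $w_j^k$ for the corresponding copies, $\beta_k$ for the arc length parametrization of the base, and $P_k^\circ$ for $P_k$ without its base. For each $k$ we make two identifications:

- the segment $\beta_k[0,l_k]$ is identified with $[z_k,z_{k+1}]\subset K$;
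- the point $\beta_k(l_k+t)$ is identified with $\beta_{k+1}(-t)$, for $0\le t\le R/(k+1)$.

Let $M$ be the resulting set, and put
$$M_{i,j}=K\cup P_i\cup\dots\cup P_j,\qquad Y_k=K\cup\bigcup_{j\ge k}P_j,\qquad E_k=\beta_k\Big[0,\,l_k+\frac R{k+1}\Big].$$
We denote by $d$ the quotient metric obtained from the Finsler half-discs, and by $d_0$ the one obtained from the hyperbolic half-discs.

**Lemma 4.1.** *For both metrics, $M$ is a compact geodesic space which contains the geodesic spaces $K$, $P_k$, $M_{i,j}$ and $Y_k$ isometrically. The space $Y_k$ is compact and is the gluing of $P_k$ and $Y_{k+1}$ along $E_k$. Moreover, $(M,d_0)$ is a Hadamard space, $\dim M=\max\{2,\dim K\}$, and*
$$d(x,y)=d_0(x,y)\quad\text{for }x,y\notin\textstyle\bigcup_kD_k. \tag{4.2}$$

*Proof.* In $M_{k,k}$ we have, for $y\in K$ and $t\ge0$,
$$d(\beta_k(-t),y)=t+d(z_k,y),\qquad d(\beta_k(l_k+t),y)=t+d(z_{k+1},y),$$
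and likewise for $d_0$. Let $i<j$. The space $M_{i,j}$ arises from $M_{i,j-1}$ by attaching $P_j$ along $\beta_j[-R/j,l_j]$. It also arises from $M_{i+1,j}$ by attaching $P_i$ along $E_i$. By the displayed formulas, these paths are geodesics of $M_{j-1,j-1}$ and $M_{i+1,i+1}$, respectively. Induction on $j-i$ shows that all the inclusions are isometric and that $(M_{i,j},d_0)$ is Hadamard.

We now pass to increasing unions. These are compact because $P_k$ lies within $2R/k$ of $z_k$. The dimension is given by the countable closed sum theorem [11]. Finally, (4.2) follows from Lemma 3.1(ii), since all identifications take place on the bases. □

Note that $P_k^\circ$ is open in $M$, and that a path can leave it only through the base of $P_k$.

**Lemma 4.2.** *Let $Z\subset M$ be a nonempty closed $d_0$-convex set disjoint from $P_k^\circ$. Suppose that $u=d(\cdot,Z)$ and $u_0=d_0(\cdot,Z)$ agree on $P_k\setminus D_k$. If $\gamma$ is a unit speed geodesic of $(M,d)$ with $x=\gamma(0)\in\overline{D_k}$, then $(u\circ\gamma)^2$ has a lower barrier at $0$ with second derivative at least $2$.*

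*Proof.* The assertion is invariant under scaling, so we identify $P_k$ with $P$. Then $u(x)\ge R-1$. Put $\rho=u(x)-4>0$.

By Lemma 3.1(ii), $u\ge\rho+2$ on $\overline D$. Hence $u_0\ge\rho+2$ on $\partial D$, and also on $D$, because paths from $D$ to $Z$ cross $\partial D$. Thus
$$Z'=\{y\in P:u(y)\le\rho\}=\{y\in P:u_0(y)\le\rho\}$$
is hyperbolically convex and disjoint from $\overline D$.

Let $w$ be the point at distance $4$ from $x$ on a shortest path to $Z$. Then $w\in Z'$. It is a nearest point of $Z'$ to the points just before it on the path, for $d$ and hence for $d_0$. So $Z'$ lies on one side of the line $\ell$ perpendicular to the path at $w$. We coorient $\ell$ so that $s_\ell\le0$ on $Z'$. By (3.3), $s_\ell(x)=4$.

For $y$ near $x$, a shortest path from $y$ to $Z$ meets $Z'$ after time $u(y)-\rho$. Hence $u(y)\ge\rho+s_\ell(y)$, and $b=\rho+s_\ell\circ\gamma$ is a lower barrier for $u\circ\gamma$. By Lemma 3.2(i), at $0$ we have
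$$(b^2)''\ge2b'^2+b(1-b'^2)\ge2.\qquad\square$$

**Theorem 4.3.** *The space $(M,d)$ is $2$-uniformly convex with parameter $1-3/R$.*

*Proof.* By Lemma 2.1, it suffices to consider a point $z$ and a unit speed geodesic $\gamma$ which lie in some $M_{1,N}$. Only finitely many discs are then involved. Put $g(t)=d(z,\gamma(t))$. We find a lower barrier for $g^2$ at an arbitrary interior time, say $0$. Let $x=\gamma(0)$.

First suppose that $z\notin\bigcup D_k$. If $x\notin\bigcup\overline{D_k}$, then by (4.2) the curve $\gamma$ is a $d_0$-geodesic near $0$, and $g^2-t^2$ is convex there. If $x\in\overline{D_k}$, we apply Lemma 3.1(iii) when $z\in P_k$, and Lemma 4.2 with $Z=\{z\}$ otherwise. It follows that $g^2-(1-1/R)t^2$ is convex.

Now suppose that $z\in D_j$. If $x\in P_j^\circ$, Lemma 3.1(iii) applies again. Otherwise $d(z,x)\ge(R-1)/j$. Take a geodesic from $x$ to $z$ in $M_{1,N}$, and prolong it beyond $z$ as an $\epsilon$-geodesic until it reaches a point $z'\in\partial D_j$. The added length $c$ is at most $2/j$. If $x$ lies in a disc, prolong it in the same way at that end.

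Replace each passage of this path through a disc by its shadow. We obtain a local $d_0$-geodesic with the same length and endpoints. It is shortest because $(M,d_0)$ is Hadamard. By (4.2), the prolonged path is shortest for $d$. In particular,
$$d(z',x)=c+d(z,x).$$

By the first case, $d(z',\gamma(t))$ has at $0$ a lower barrier of the form
$$b(t)=\big(d(z',x)^2+at+(1-1/R)t^2\big)^{1/2}.$$
By the triangle inequality, $(b-c)^2$ is a lower barrier for $g^2$. At $0$ it satisfies
$$\big((b-c)^2\big)''\ge\Big(1-\frac cb\Big)(b^2)''\ge2\Big(1-\frac2{R-1}\Big)\Big(1-\frac1R\Big)=2\Big(1-\frac3R\Big).\qquad\square$$

**Lemma 4.4.** *Let $A=S_k(\varphi)\cup Y_{k+1}$. Then $u=d(\cdot,A)$ equals $d(\cdot,S_k(\varphi))$ on $P_k$, and $u^2$ is convex on $(M,d)$.*

*Proof.* Since $E_k\subset S_k(\varphi)$, Lemma 4.1 gives the first assertion for both metrics. It also shows that $A$ is closed and $d_0$-convex. Put $u_0=d_0(\cdot,A)$.

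By Lemma 3.3, $u=u_0$ near the base in $P_k$. The same equality holds at every $x\notin P_k^\circ\cup\bigcup D_j$. Indeed, the points of $Y_{k+1}$ nearest to $x$ lie outside the discs, and paths from $x$ to $S_k(\varphi)$ meet the base of $P_k$, so (4.2) and Lemma 3.3 apply.

Let $\gamma$ be a geodesic. By uniqueness it lies in some $M_{1,N}$. At a point of $P_k^\circ$, the function $(u\circ\gamma)^2$ is locally convex by Lemma 3.3. At a point of $\overline{D_j}$ with $j>k$, it vanishes locally. At a point of $\overline{D_j}$ with $j<k$, Lemma 4.2 applies. Near any other point, $\gamma$ is a $d_0$-geodesic on which $u=u_0$, so $(u\circ\gamma)^2$ is locally convex. Thus there is always a lower barrier with nonnegative second derivative. □

For $i=(k-1)(m-2)+j$, with $k\ge1$ and $1\le j\le m-2$, we define
$$y_i=w_j^k,\qquad A_i=S_k(\theta_{j+1})\cup Y_{k+1},\qquad u_i=d(\cdot,A_i),\qquad I_i=[y_{i-1},y_i],$$
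where $y_0=w_0^1$. We write $k=k(i)$. By construction, $A_1\supset A_2\supset\dots\supset K$ and $y_{i+1}\in A_i$.

**Proposition 4.5.** *There are $\Delta\ge\operatorname{diam}M$ and $\mu\in(0,1)$ such that, with $\Delta_i=\Delta/i$, the following hold for all $i\ge1$.*

(i) $u_i(y_{i-1})=d(y_{i-1},y_i)+u_i(y_i)$.

(ii) *The numbers $u_i(y_i)$, $d(y_{i-1},y_i)$ and $d(y_i,y_{i+1})$ are at least $\mu\Delta_i$.*

(iii) *We have $d(\cdot,K)\le\Delta_i$ on $A_i$, and $d(\cdot,z_{k(i)})\le\Delta_i$ on $I_i$.*

*Proof.* Assertion (i) follows from Lemmas 3.4 and 4.4, except when $j=1$ and $k\ge2$. In that case $y_{i-1}\in P_{k-1}$ and $A_i\subset Y_k$, so
$$u_i(y_{i-1})=\min_{w\in E_{k-1}}\{d(y_{i-1},w)+u_i(w)\}.$$
The segment $E_{k-1}$ consists of $[z_{k-1},z_k]$ followed by $[z_k,w_0^k]$. On the first part $u_i=0$. On the second part, Lemma 3.3 gives
$$k\,u_i(\beta_k(-t/k))=\operatorname{arsinh}(\sin2h\,\sinh t),\qquad0\le t\le R.$$
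By (3.4), $u_i$ is $\frac12$-Lipschitz on $E_{k-1}$.

By (4.1), $E_{k-1}$ lies in the copy of $\beta[0,R+\kappa]$ in $P_{k-1}$. So (3.4) also shows that $d(y_{i-1},w)$ decreases at rate at least $\frac12$ as $w$ moves toward $w_0^k$. The minimum is therefore attained at $w_0^k$. Hence a shortest path from $y_{i-1}$ to $A_i$ passes through $w_0^k$ and then through $w_1^k=y_i$. This proves (i).

In all cases $d(y_{i-1},y_i)\ge d_\epsilon(w_{j-1},w_j)/k$ and $u_i(y_i)=d_\epsilon(w_j,S(\theta_{j+1}))/k$. The numerators form a finite set of positive numbers. Also, $A_i$ lies within $2R/k$ of $K$, and both ends of $I_i$ lie within $O(1/k)$ of $z_k$. Since $k\le i\le(m-2)k$, we can choose $\Delta$ and then $\mu$ so that (iii) and (ii) hold. □

## 5. Convergence and divergence of the proximal point algorithm

We put $\tau_n=\lambda_n^{1/(p-1)}$, so that $T_n=\tau_1+\dots+\tau_n$ and $T_0=0$. We begin with what holds in every compact space.

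**Theorem 5.1.** *Let $M$ be a compact $p$-uniformly convex metric space, and let $f:M\to(-\infty,\infty]$ be convex, lower semicontinuous and not identically $\infty$. Assume (1.3). Then the cluster points of the sequence (1.2) form a continuum of minimizers of $f$. The sequence converges in each of the following cases:*

(i) *$M$ is a Hadamard space;*

(ii) $\dim M\le1$;

(iii) *$f$ satisfies (1.4) with $0<\alpha<1$.*

*Proof.* Normalize $\min f=0$. Put $Z=\operatorname{argmin}f$, $e_n=f(x_n)$ and $\sigma_n=d(x_{n-1},x_n)$. We may assume that all $e_n>0$, since otherwise the sequence is eventually constant.

From $e_n+\sigma_n^p/(2\lambda_n)\le e_{n-1}$ we get $\sum\tau_n(\sigma_n/\tau_n)^p<\infty$. Hence $\liminf\sigma_n/\tau_n=0$. Comparing $x_n$ in (1.2) with nearby points on a geodesic from $x_n$ to $Z$, we obtain
$$e_n\le\tfrac p2(\sigma_n/\tau_n)^{p-1}\operatorname{diam}M.$$
Thus $e_n\downarrow0$, all cluster points lie in $Z$, and $d(x_n,Z)\to0$.

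The point $x_n$ is a nearest point to $x_{n-1}$ in the convex set $\{f\le e_n\}$. By convexity along a shortest path from $x_{n-1}$ to $Z$,
$$\sigma_n\le\Big(1-\frac{e_n}{e_{n-1}}\Big)d(x_{n-1},Z),\qquad n\ge2. \tag{5.1}$$
So $\sigma_n\to0$, and by compactness the set of cluster points is connected.

In case (i), the projection onto $\{f\le e_n\}$ is nonexpansive. This gives (1.1), and hence convergence.

In case (ii), geodesics are unique and $M$ is compact, so they depend continuously on their endpoints and $M$ is contractible. Since $\dim M\le1$, every continuous map from a closed subset of $M$ to a circle extends to $M$ [11, Theorem VI.4]. A simple closed curve in $M$ would therefore be a retract of $M$, which is impossible. Thus $M$ is an $\mathbb R$-tree, and (i) applies.

In case (iii), fix $j\ge1$ and consider the $n\ge2$ with $2^{-j-1}<e_{n-1}\le2^{-j}$. For these $n$, the numbers $1-e_n/e_{n-1}$ have sum at most $2$, and $d(x_{n-1},Z)\le(B/(j\log2))^{1/\alpha}$. Since $\sum j^{-1/\alpha}<\infty$, (5.1) gives $\sum\sigma_n<\infty$. □

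We now prove the main result.

**Theorem 5.2.** *Let $p\ge2$ and $0<C\le2^{2-p}$, with $(p,C)\ne(2,1)$. Let $\Omega$ be a continuum in a compact Hadamard space $K$. There are a compact $p$-uniformly convex metric space $M$ with parameter $C$, which contains $K$ isometrically and has dimension $\max\{2,\dim K\}$, and a point $x_0\in M$ with the following property.*

*For every positive sequence $\{\lambda_n\}$ satisfying (1.3), there is a Lipschitz convex function $f:M\to[0,\infty)$ with $f^{-1}(0)=K$ such that the set of cluster points of (1.2) is exactly $\Omega$. If $T_{n+1}/T_n$ is bounded, then $f$ can be chosen to satisfy (1.4) with $\alpha=1$.*

*Proof.* **Step 1: the space.** Choose $R\ge10$ so that $1-3/R\ge C$ if $p=2$, and $1-3/R\ge C_p$ if $p>2$. Fix $\epsilon$, $\kappa$ and $m$ as in Section 3.

For each $j$, there is a closed chain in $\Omega$, starting at a fixed point, which is $1/j$-dense in $\Omega$ and has steps at most $1/j$. Join its consecutive points by geodesics of $K$. Run through these polygons in turn with speed at most one, spending at least unit time on each. This gives a $1$-Lipschitz curve $\omega:[0,\infty)\to K$ whose set of cluster points at infinity is $\Omega$. The sequence
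$$z_k=\omega\Big(\kappa\sum_{j<k}\frac1j\Big)$$
satisfies (4.1) and has the same cluster points.

Let $M$ be the space of Section 4, and let $x_0=y_0$. By Lemma 4.1, Theorem 4.3 and Proposition 2.2, $M$ has the stated geometric properties. Put $\rho_i=u_i(y_i)$ and $q_i=u_i(y_{i-1})$. Along $I_i$, the function $u_i$ decreases at unit rate from $q_i$ to $\rho_i$, and
$$\rho_i\ge\mu\Delta_i,\qquad q_i-\rho_i\ge\mu\Delta_i,\qquad q_i\le\Delta_i.$$

**Step 2: the coefficients.** Define $\Lambda$ by $\Lambda^{p-1}=2\mu^{-p-2}$. Put $n_0=0$ and $n_1=1$. For $i\ge1$, let $n_{i+1}$ be the least $n$ with $T_n\ge(\Lambda+1)T_{n_i}$. The numbers $L_i=T_{n_i}-T_{n_{i-1}}$ satisfy $L_{i+1}\ge\Lambda L_i$.

For fixed $i$ and $c\ge0$, consider the backward recursion
$$U_{n_i}=\rho_i,\qquad U_{n-1}=U_n+\tau_n(4cU_n/p)^{1/(p-1)}\quad(n_{i-1}<n\le n_i). \tag{5.2}$$
The value $U_{n_{i-1}}$ increases continuously from $\rho_i$ to $\infty$ with $c$. Let $c_i>0$ be the value of $c$ for which it equals $q_i$. Summing (5.2), we get
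$$L_i(4c_i\rho_i/p)^{1/(p-1)}\le q_i-\rho_i\le L_i(4c_iq_i/p)^{1/(p-1)},$$
and hence
$$\frac p4\,\mu^{p-1}\le c_i\,L_i^{p-1}\Delta_i^{2-p}\le\frac p{4\mu}. \tag{5.3}$$
By the choice of $\Lambda$,
$$c_{i+1}\le\tfrac12\mu^2c_i,\qquad\text{so that}\qquad2c_{i+1}\Delta_i^2\le c_i\rho_i^2. \tag{5.4}$$

**Step 3: the function.** Define
$$\eta_i=\sum_{j>i}c_j(q_j^2-\rho_j^2),\qquad f_i=\eta_i+c_i(u_i^2-\rho_i^2),\qquad f=\sup_{i\ge1}f_i.$$
Then $f_i(y_{i-1})=\eta_{i-1}$ and $f_i(y_i)=\eta_i$. By (5.4), $0<\eta_i\le2c_{i+1}\Delta_i^2\le c_i\rho_i^2$, so $f_i\le0$ on $A_i$.

The functions $f_i$ are convex by Lemma 4.4. They are uniformly Lipschitz and tend to zero uniformly. Thus $f$ is convex, Lipschitz and nonnegative, and it vanishes on $K$. For $x\notin K$, take $i=\lfloor2\Delta/d(x,K)\rfloor+1$. Proposition 4.5(iii) gives $u_i(x)\ge d(x,K)-\Delta_i>\rho_i$. Therefore
$$f(x)\ge\eta_i>0,\qquad i\le3\Delta/d(x,K). \tag{5.5}$$
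In particular, $f^{-1}(0)=K$.

We claim that $f=f_i$ on $I_i$. Let $x\in I_i$. Then $f_i(x)\ge\eta_i$, and $u_j(x)\le\Delta_i$ for every $j$. We compare $f_j(x)$ with $f_i(x)$, using (5.4).

If $j\le i-2$, both ends of $I_i$ lie in $A_j$, so $f_j(x)\le0$ by convexity.

If $j=i-1$, put $t=d(y_{i-1},x)/d(y_{i-1},y_i)$. Since $y_i\in A_{i-1}$, convexity gives
$$f_{i-1}(x)\le\eta_{i-1}-t\,c_{i-1}\rho_{i-1}^2\le\eta_{i-1}-2t\,c_i\Delta_i^2\le f_i(x).$$

If $j=i+1$, put $s=d(x,y_i)$. Then
$$f_{i+1}(x)\le\eta_i+2c_{i+1}\Delta_is\le\eta_i+2c_i\rho_is\le f_i(x).$$

If $j\ge i+2$, then $q_{i+1}-\rho_{i+1}=d(y_i,y_{i+1})\ge\mu\Delta_i$ gives
$$f_j(x)\le\eta_{i+1}+c_{i+2}\Delta_i^2\le\eta_{i+1}+c_{i+1}(q_{i+1}-\rho_{i+1})^2\le\eta_i.$$
This proves the claim.

**Step 4: the iterates.** For $n_{i-1}\le n\le n_i$, let $x_n$ be the point of $I_i$ with $u_i(x_n)=U_n$, where $c=c_i$ in (5.2). The definitions for consecutive $i$ agree, since $x_{n_i}=y_i$.

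Let $n_{i-1}<n\le n_i$, $w\in M$ and $s=d(w,x_{n-1})$. Since $f\ge f_i$ and $u_i$ is $1$-Lipschitz,
$$f(w)+\frac{s^p}{2\lambda_n}\ge\eta_i-c_i\rho_i^2+c_i\big((U_{n-1}-s)^+\big)^2+\frac{s^p}{2\lambda_n}.$$
The right side is convex in $s$. By (5.2), its derivative vanishes at $s=U_{n-1}-U_n=d(x_{n-1},x_n)$. By Step 3, equality holds for $w=x_n$. Hence $x_n=J^f_{\lambda_n}(x_{n-1})$.

The iterates thus visit $I_1,I_2,\dots$ in turn. By Proposition 4.5(iii), they have the same set of cluster points as $\{z_k\}$, namely $\Omega$.

Finally, suppose that $T_{n+1}\le\Gamma T_n$ for all $n\ge1$. Then $T_{n_{i+1}}\le\Gamma(\Lambda+1)T_{n_i}$, so $L_i$ grows at most exponentially. By (5.3), there is $B'>0$ such that
$$\eta_i\ge c_{i+1}\mu^2\Delta_i^2\ge e^{-B'i}\qquad(i\ge1).$$
Now (5.5) gives $f(x)\ge\exp(-3\Delta B'/d(x,K))$ for all $x\notin K$. □

*Remark* 5.3. The ratio $T_{n+1}/T_n$ is bounded for constant step sizes. It is also bounded for $\lambda_n=n$, which satisfies the hypothesis of [7]. Since $\epsilon$ may be taken arbitrarily small, $M$ can be chosen bi-Lipschitz equivalent to the Hadamard space $(M,d_0)$ with distortion arbitrarily close to $1$. The construction uses branching, and we make no claim about spaces which are topological surfaces.

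**Corollary 5.4.** *Let $p\ge2$, $0<C\le2^{2-p}$ and $N\in\{1,2,\dots,\infty\}$, and let $\{\lambda_n\}$ satisfy (1.3). Let $\mathcal M_N$ be the class of compact $p$-uniformly convex metric spaces with parameter $C$ and dimension at most $N$. Consider (1.2) for arbitrary starting points and convex lower semicontinuous functions $f\not\equiv\infty$.*

(i) *The algorithm always converges in $\mathcal M_N$ if and only if $N=1$ or $(p,C)=(2,1)$.*

(ii) *If $(p,C)\ne(2,1)$, the sets of cluster points which occur in $\mathcal M_\infty$ are, up to homeomorphism, exactly the continua.*

(iii) *Let $(p,C)\ne(2,1)$, $N\ge2$ and $\alpha>0$, and suppose that $T_{n+1}/T_n$ is bounded. The algorithm always converges in $\mathcal M_N$ for functions satisfying (1.4) if and only if $\alpha<1$.*

*Proof.* The positive assertions are contained in Theorem 5.1. For the negative assertions in (i) and (iii), apply Theorem 5.2 with $K=\Omega=[0,1]$. On a bounded space, (1.4) for $\alpha=1$ implies (1.4) for every $\alpha\ge1$. For (ii), embed the given continuum in the Hilbert cube $K=\prod_j[0,2^{-j}]\subset\ell^2$, which is a compact Hadamard space, and apply Theorem 5.2. □
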